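# Randomly Relaxed Polyak Step Sizes Accelerate Gradient Methods without Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

On strongly convex problems with condition number $\kappa$, the known guarantees for the Polyak step size and its stochastic versions give an error of $\exp(-\Theta(k/\kappa))$ after $k$ iterations. Relaxed versions of such step sizes have long been observed to converge much faster. We prove that they accelerate.

Multiply the `StoPS` step size, which is twice Polyak's, by independent random factors $\theta\in(0,1)$ with a regular density that is positive at zero. Then, in every dimension and from every starting point, the error almost surely decays at an asymptotic exponential rate of at least
$$
\frac{2\,(1-\mathbb E\sqrt{1-\theta})-o(1)}{\sqrt\kappa},\qquad \kappa\to\infty .
$$
This holds for every smooth strongly convex function that has a Hessian at its minimizer, and for overparameterized stochastic problems with a sufficiently large fixed batch. The constant is exact on quadratics, where the result also covers gradient diversity scaling and under-relaxed steepest descent. Arbitrarily small perturbations of Polyak's rule give constants approaching $2-\sqrt2$. Arbitrarily small perturbations of `StoPS` give constants approaching $2$, the constant of Chebyshev's method.

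## 1. Introduction

The problem studied in this paper is
$$
\min_{x\in\mathbb R^d}\ \big\{f(x):=\mathbb E_\xi[f(x,\xi)]\big\}, \tag{1}
$$
with solution $x^\star$. The methods have the form $x^{k+1}=x^k-\gamma^kg^k$, where $g^k$ is an exact or minibatch gradient and $\gamma^k$ uses only information at $x^k$.

The best-known rule of this kind is the step size $(f(x)-f(x^\star))/\|\nabla f(x)\|^2$ of Polyak (1969), which Loizou et al. (2021) brought to stochastic optimization. Horváth, Mishchenko and Richtárik (2022) proposed the related rule `StoPS` and the gradient diversity rule `GraDS`. They showed that on consistent linear systems the two coincide and take steps at least as long as the standard constant step.

The underlying question is **whether such adaptivity improves the order of the convergence rate**. The available guarantees have an exponent of order $1/\kappa$, as for a constant step (Hazan and Kakade, 2019; Loizou et al., 2021; Horváth et al., 2022). Better exponents have been obtained by adding momentum (Barré et al., 2020). He et al. (2025) proved that the order $1/\kappa$ is tight for fixed multiples of the Polyak step. They also showed that the worst-case orbit of Polyak's rule is unstable, and observed much faster convergence once rounding errors push the iterates off it.

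The same phenomenon is known for steepest descent on quadratics. Exact line search settles into a slow zigzag (Akaike, 1959). Relaxing the step by a fixed or random factor gives irregular steps and large empirical speedups (Raydan and Svaiter, 2002; Haycroft et al., 2009; van den Doel and Ascher, 2012; MacDonald et al., 2024). To our knowledge, no accelerated rate has been proved for these relaxed rules, even asymptotically.

Step sizes that are designed from the spectrum do accelerate. Examples are Chebyshev steps (Young, 1953) and steps whose reciprocals follow the arcsine law between known or estimated extreme eigenvalues (Pronzato and Zhigljavsky, 2011; Kalousek, 2017; Altschuler and Parrilo, 2024). We show that the relaxed Polyak rule generates steps of this type by itself, without storing or estimating anything.

## 2. Contributions

- **Acceleration in every dimension.** Randomly relaxed `StoPS` has an almost sure asymptotic exponent of order at least $1/\sqrt\kappa$. The constant depends only on the law of the relaxation (Theorem 1).
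- **The exact rate.** On ill-conditioned quadratics, from almost every starting point, the exponent equals $(2-2\mathbb E\sqrt{1-\theta}+o(1))/\sqrt\kappa$, whatever the interior eigenvalues are. This covers `StoPS`, `GraDS` for linear systems, and steepest descent (Theorem 2).
- **The mechanism.** With two eigenvalues, the direction of the error is nearly Cauchy distributed, which produces rare long steps. We show that these steps damp every intermediate eigenvalue faster than the two extreme ones (Theorem 3). This reduces every dimension to dimension two.

The general results are asymptotic in $k$. We bound the initial transient only for quadratics with two distinct eigenvalues, a class that contains the strongly convex worst-case examples of He et al. (2025).

## 3. Notations and Assumptions

**Assumption 1 (Smoothness and convexity).** Almost surely, $f(\cdot,\xi)$ is convex and has an $L$-Lipschitz gradient.

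**Assumption 2 (Strong convexity and Hessian).** The function $f$ is $\mu$-strongly convex, and $\nabla f(x^\star+e)=He+o(\|e\|)$ for a symmetric matrix $H$.

We put $\kappa:=\lambda_{\max}(H)/\lambda_{\min}(H)$. This is at most $L/\mu$.

**Assumption 3 (Overparameterization).** Almost surely, $\nabla f(x^\star,\xi)=0$.

Deterministic problems are the case $f(\cdot,\xi)=f$, in which Assumption 3 is automatic.

**Assumption 4 (Relaxation).** The factors $\theta_0,\theta_1,\dots$ are i.i.d. and independent of the samples. Their support lies in $[0,\bar\theta]$ and has right endpoint $\bar\theta<1$. They have a density $q$ that is Lipschitz on $[0,\bar\theta]$, with $q(0)>0$.

**Definition (Acceleration constant).** For $\theta\sim q$, let $c(q):=2\big(1-\mathbb E\sqrt{1-\theta}\big)$.

## 4. Random Relaxation for Faster Gradient Methods

### 4.1 Relaxed `StoPS`

At iteration $k$, draw independent samples $\xi_1^k,\dots,\xi_n^k$ and compute
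$$
\Delta^k=\frac1n\sum_{i=1}^n\big[f(x^k,\xi_i^k)-f(x^\star,\xi_i^k)\big],\qquad g^k=\frac1n\sum_{i=1}^n\nabla f(x^k,\xi_i^k).
$$
The update is
$$
x^{k+1}=x^k-\theta_k\,\frac{2\Delta^k}{\|g^k\|^2}\,g^k, \tag{2}
$$
with no move if $g^k=0$. Under Assumption 3, the choice $\theta_k\equiv1$ is `StoPS` and $\theta_k\equiv1/2$ is the stochastic Polyak step size.

**Theorem 1.** *Let Assumption 4 hold. There is a function $R$, depending only on $q$, with*
$$
\inf_{\kappa\ge1}\sqrt\kappa\,R(\kappa)>0,\qquad \lim_{\kappa\to\infty}\sqrt\kappa\,R(\kappa)=c(q),
$$
*and with the following property. Let problem (1) satisfy Assumptions 1–3, and let $\eta\in(0,1)$. Then there is $n_0$ such that, for every batch size $n\ge n_0$ and every $x^0$, the iterates (2) satisfy*
$$
\limsup_{k\to\infty}\frac1k\log\|x^k-x^\star\|\le-(1-\eta)R(\kappa)\quad\text{almost surely}.
$$
*For deterministic problems this holds with $\eta=0$.*

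Assumption 4 permits laws arbitrarily close to any point mass in $(0,1]$: mix a narrow tent density with a small multiple of the uniform density on $[0,\bar\theta]$. The table gives some examples. In each row, $q$ is fixed before $\kappa\to\infty$.

| Step size | $c(q)$ |
|---|---|
| Uniformly random fraction of Polyak's step | $0.276\ldots$ |
| Polyak's step times a uniform variable on $[0,2-\delta]$ | tends to $2/3$ as $\delta\to0$ |
| Small perturbation of Polyak's step | close to $2-\sqrt2$ |
| Small perturbation of `StoPS` | close to $2$ |

For comparison, Chebyshev's method has exponent $\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\sim2/\sqrt\kappa$.

**Remark.** The threshold $n_0$ depends on the problem, on $q$ and on $\eta$, and our proof does not make it explicit. Some threshold is necessary. Take $f(x,\xi)=x_\xi^2/2$ on $\mathbb R^2$, with $\mathbb P(\xi=1)=1/(\kappa+1)$ and $n=1$. The first coordinate then decays with exponent $-\mathbb E\log(1-\theta)/(\kappa+1)$.

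### 4.2 Quadratics and Consistent Linear Systems

Let $f$ be quadratic with Hessian $H\succ0$, and write $e^k=x^k-x^\star$. For an integer $j\ge1$, consider
$$
x^{k+1}=x^k-\theta_k\frac{\langle e^k,H^je^k\rangle}{\langle e^k,H^{j+1}e^k\rangle}\nabla f(x^k). \tag{3}
$$
For $j=1$ this is (2) with exact gradients. On consistent linear systems with normalized rows, it is also relaxed `GraDS` (Horváth et al., 2022, Section 4.3). For $j=2$ it is relaxed exact line search, and for $j=3$ the relaxed minimal residual method.

In every case, $u^k=H^{j/2}e^k$ obeys the same recursion
$$
u^{k+1}=(I-h_kH)u^k,\qquad h_k=\frac{\theta_k}{\rho_k},\qquad \rho_k=\frac{\langle u^k,Hu^k\rangle}{\|u^k\|^2}. \tag{4}
$$

**Theorem 2.** *Let Assumption 4 hold. There are constants $\kappa_1,C$ and a function $R_2(\kappa)=(c(q)+o(1))/\sqrt\kappa$, all depending only on $q$, with the following property. Let $\kappa\ge\kappa_1$, and let $e^0$ have nonzero components in both extreme eigenspaces of $H$. Then the iterates (3) satisfy*
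$$
\lim_{k\to\infty}\frac1k\log\|x^k-x^\star\|=-R_2(\kappa)\quad\text{almost surely}.
$$
*Suppose moreover that $H$ has only two distinct eigenvalues, and let $r_0$ be the ratio of the norms of the two components of $u^0$. Then, for every $k$,*
$$
\Big|\,\mathbb E\log\frac{\|u^k\|}{\|u^0\|}+kR_2(\kappa)\Big|\le C(1+|\log r_0|). \tag{5}
$$

For $j=1$ we have $\|u^k\|^2=2(f(x^k)-f(x^\star))$. The worst-case starting point of He et al. (2025) for Polyak's rule has $r_0^2\to1/3$ as $\kappa\to\infty$. So on that example, (5) shows that the transient costs only a constant in the expected logarithmic error.

### 4.3 Where the Long Steps Come From

Let the eigenvalues be $\nu=\varepsilon^2=1/\kappa$ and $1$. Let $r$ be the norm of the component of $u$ with eigenvalue $1$, divided by the norm of the other component. Then (4) becomes a Markov chain on $(0,\infty)$:
$$
r^+=r\,\frac{|1-h|}{1-\nu h},\qquad h=\frac\theta{\rho(r)},\qquad\rho(r)=\frac{\nu+r^2}{1+r^2}. \tag{6}
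$$
For $\theta=1$ this reads $r^+=1/r$, which is the slow zigzag.

For $\nu=0$ it reads $r^+=|(1-\theta)r-\theta/r|$. This is a generalized Boole transformation, and for every $\theta\in(0,1)$ it preserves the half-Cauchy law (see Letac, 1977)
$$
\pi_0(dr)=\frac{2\,dr}{\pi(1+r^2)}.
$$
One therefore expects $r\lesssim\varepsilon$ in a fraction of order $\varepsilon$ of the iterations. At those iterations the step is of order $\kappa$, and the slow component shrinks by a constant factor.

The difficulty is the effect of these steps on a further eigenvalue $\lambda$. For $\nu=0$, the variable $\rho(r)$ has the arcsine law, and all $\lambda\in(0,1]$ have growth exponent exactly zero. Stability is thus decided by the first correction in $\varepsilon$.

**Theorem 3.** *Let Assumption 4 hold, and let $\varepsilon>0$ be smaller than a constant depending only on $q$. Then (6) has a unique stationary law $\pi_\varepsilon$. Define $U(\lambda)=\mathbb E\log|1-\lambda h|$, with $r\sim\pi_\varepsilon$ and $\theta\sim q$ independent. Then:*

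1. *$U(\nu)=U(1)=-(c(q)+o(1))\,\varepsilon$;*
2. *$U(\lambda)<U(\nu)$ for every $\lambda\in(\nu,1)$;*
3. *$U(\lambda)>U(\nu)$ for every $\lambda>1$.*

We set $R_2(\kappa):=-U(\nu)$. To pass to higher dimensions, we classify the stationary laws of (4) through the growth rates of absent components. This idea is borrowed from the theory of stochastic persistence (Schreiber et al., 2011).

## 5. Conclusion

A random relaxation changes the asymptotic exponent of Polyak-type step sizes from order $1/\kappa$ to order $1/\sqrt\kappa$, with an explicit constant. No momentum, memory or knowledge of the spectrum is needed.

Three questions remain open. The first is to bound the transient and the batch threshold for general spectra. The second is whether a fixed $\theta\in(0,1)$ accelerates from almost every starting point, since our proof uses the randomness. The third is to treat factors $\theta\ge1$, which the method of Raydan and Svaiter (2002) also allows.

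# Supplementary Materials

## A. Proofs

We prove Theorem 3 first, because the other two theorems rest on it. Constants $C$ depend only on $q$ and on any indicated parameter. For a measure $\pi$ and a Markov kernel $K$, we write $\pi(\phi)=\int\phi\,d\pi$ and $K\phi(r)=\int\phi\,dK(r,\cdot)$.

The density $q$, extended by zero, has bounded variation. A change of variables therefore shows that, for $\psi\in C^1[0,\bar\theta]$,
$$
\psi(0)=0,\quad|\psi'-1|\le\delta\quad\Longrightarrow\quad d_{\rm TV}(\psi(\theta),\theta)\le C\delta. \tag{7}
$$
We fix $\theta_*\in(0,\bar\theta)$ such that $q\ge q(0)/2$ on $[0,\theta_*]$.

### A.1 Proof of Theorem 3

Let $K_\varepsilon$ be the kernel of (6), including the case $\varepsilon=0$. Direct substitution rewrites (6) as
$$
r^+=\big|r-\psi(\theta)(r+r^{-1})\big|,\qquad\psi(\theta)=\frac{\theta}{1+\delta(1-\theta)},\qquad\delta=\frac{\nu(1+r^{-2})}{1-\nu}. \tag{8}
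$$
Note that $(1+\delta)^{-1}\le\psi'\le1+\delta$.

The map $T(z)=(1-\theta)z-\theta/z$ preserves the upper half-plane and fixes $i$. For a standard Cauchy variable $X$ and $t>0$, Poisson's formula gives $\mathbb Ee^{itT(X)}=e^{itT(i)}=e^{-t}$. Since $T$ is odd, it follows that $\pi_0K_0=\pi_0$.

**Lemma 1.** *Let $V(r)=r^{1/2}+4r^{-1/2}$. The following hold uniformly for small $\varepsilon\ge0$.*

*(a) The density of $K_\varepsilon(r,\cdot)$ at $r'$ is at most $C(\min\{r,1\}+\nu/r)$. It is also at most $C(1+1/r')$.*

*(b) The chain is positive Harris recurrent. Its stationary law satisfies $\pi_\varepsilon(V)\le C$, and $K_\varepsilon^kV\le CV$ for all $k$. For bounded $\phi$,*
$$
\sum_{k\ge0}|K_\varepsilon^k\phi(r)-\pi_\varepsilon(\phi)|\le C\|\phi\|_\infty(1+|\log r|).
$$

*(c) The signed measure $S=\pi_\varepsilon-\pi_\varepsilon K_0$ satisfies $|S|((0,\infty))\le C\varepsilon$. For every $D\ge1$, it also satisfies $|S|((0,D])\le C_D\nu^{2/3}$.*

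*Proof.* (a) By (8), the density is at most $2\|q\|_\infty(1+\delta)r/(1+r^2)$. This gives the first bound. For $\nu>0$, (6) gives $r^+\le r/(\nu(1-\bar\theta))$. Hence $\nu/r\le C/r'$ on the support, and the second bound follows.

(b) A positive variable $Y$ with density at most $b$ satisfies $\mathbb EY^{-1/2}\le2\sqrt b$. Thus
$$
\mathbb E(r^+)^{-1/2}\le C+C\varepsilon r^{-1/2}.
$$
Next, $r^+\le(1-\psi)r+1/r$, and $\psi\ge\theta/2$ when $r\ge1$. With $a=\mathbb E\sqrt{1-\theta/2}\in(1/2,1)$, this gives
$$
\mathbb E(r^+)^{1/2}\le ar^{1/2}+1+r^{-1/2}.
$$
For small $\varepsilon$, the two estimates yield $K_\varepsilon V\le aV+C$.

Fix $D\ge1$. By (8), there is $b_D>0$ such that, for all $r\in[1/(4D),D]$, the density of $K_\varepsilon(r,\cdot)$ is at least $b_D$ on $[r-b_D,r]$. Take $N=\lceil2D/b_D\rceil$. Any point of $[1/(4D),1/(2D)]$ can be reached from any $r\in[1/D,D]$ by $N$ equal descents, of length between $1/(2DN)$ and $b_D/2$. Integrating over nearby paths shows that $K_\varepsilon^N(r,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on $[1/(4D),1/(2D)]$.

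We have a geometric drift condition and a minorization on every sublevel set of $V$, both uniform in $\varepsilon$. Harris' theorem (Hairer and Mattingly, 2011; Meyn and Tweedie, 2009) gives positive Harris recurrence, $\pi_\varepsilon(V)\le C$, and
$$
d_{\rm TV}(K_\varepsilon^k(r,\cdot),\pi_\varepsilon)\le\min\{1,CV(r)a_1^k\}
$$
for a fixed $a_1<1$. Summing over $k$ proves (b).

(c) By (a), $K_\varepsilon(r,(0,t])\le Ct+C\sqrt{t\nu/r}$. Stationarity and (b) imply
$$
\pi_\varepsilon((0,t])\le Ct\qquad\text{for }t\ge\nu. \tag{9}
$$
We have $S=\pi_\varepsilon(K_\varepsilon-K_0)$. By (7) and (8),
$$
d_{\rm TV}(K_\varepsilon(r,\cdot),K_0(r,\cdot))\le C\min\{1,\nu+\nu/r^2\}.
$$
Integrating with the help of (9) gives the first claim.

For the second claim, split according to the starting point $r$.

- The range $r\ge\nu^{1/3}$ contributes at most $C\nu^{2/3}$, by the last display and (9).
- The range $r\le\nu^{2/3}$ has mass at most $C\nu^{2/3}$.
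- The remaining range has mass at most $C\nu^{1/3}$. From it, both kernels enter $(0,D]$ with probability at most $C_D\nu^{1/3}$, by (a). ∎

The next lemma says that, to first order, $\pi_\varepsilon$ differs from $\pi_0$ only by a signed mass at infinity. Fix $C_0\ge2$. Call a function $\phi$ *regular* if it has a limit $\phi(\infty)$ with $|\phi(\infty)|\le C_0$, and:

- $|\phi(r)|\le C_0(1+|\log r|)$ for $r\le1/C_0$;
- $\int_{1/C_0}^{C_0}\phi^8\,dr\le C_0$;
- $|\phi(r)-\phi(\infty)|\le C_0/r$ for $r\ge C_0$.

**Lemma 2.** *There are real numbers $M_\varepsilon$, independent of $\phi$, such that uniformly over regular $\phi$,*
$$
\pi_\varepsilon(\phi)=(1-M_\varepsilon)\pi_0(\phi)+M_\varepsilon\phi(\infty)+o(\varepsilon).
$$

*Proof.* Constants in this proof may depend on $C_0$. Put $\bar\phi=\phi-\pi_0(\phi)$ and $A=\bar\phi(\infty)$. The kernel $K_0$ has a bounded density, so $K_0\bar\phi$ is bounded. By Lemma 1(b), the function $G=\sum_{k\ge0}K_0^k\bar\phi$ satisfies
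$$
G-K_0G=\bar\phi,\qquad|G(r)|\le|\phi(r)|+C(1+|\log r|). \tag{10}
$$
Consequently $\pi_\varepsilon(\bar\phi)=S(G)$.

We next find the behavior of $G$ at infinity. For large $r$, $K_0(r,\cdot)$ is the law of $r(1-(1+r^{-2})\theta)$. By (7), it is within $Cr^{-2}$ of the law of $(1-\theta)r$ in total variation. Both laws are supported in $[C_0,r]$. So, for $r$ above a constant $r_*$,
$$
G(r)-\mathbb EG((1-\theta)r)=A+O(1/r).
$$
Let $\zeta=-\log(1-\theta)$. Set $\tilde G(y)=G(r_*e^y)$ for $y\ge0$, and $\tilde G(y)=0$ otherwise. Since $\zeta$ is bounded, we obtain the renewal equation
$$
\tilde G(y)-\mathbb E\tilde G(y-\zeta)=A+z(y),\qquad|z(y)|\le Ce^{-y},\qquad y\ge0.
$$
Its locally bounded solution is the convolution of $A+z$ with the renewal measure $\delta_0+v(y)\,dy$ of $\zeta$.

The density of $\zeta$ is bounded, piecewise continuous and compactly supported. The renewal theorems (Feller, 1971, Section XI.3) then state that $v$ is bounded, that $v(y)\to1/\mathbb E\zeta$, and that $\int_0^yv-y/\mathbb E\zeta$ converges. By dominated convergence,
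$$
G(r)=\frac A{\mathbb E\zeta}\log(1+r)+B+G_1(r),
$$
where $|B|\le C$, and $G_1(r)\to0$ as $r\to\infty$, uniformly in $\phi$.

Both $\pi_\varepsilon$ and $\pi_\varepsilon K_0$ have density at most $C(1+1/r)$ and integrate $V$ to at most $C$. By (10), $\int_{(0,D]}G_1^8\,d|S|\le C_D$. Hölder's inequality and Lemma 1(c) give
$$
|S(G_1)|\le C\varepsilon\sup_{r>D}|G_1(r)|+C_D\,\nu^{7/12}.
$$
Since $\nu^{7/12}=\varepsilon^{7/6}$ and $D$ is arbitrary, $S(G_1)=o(\varepsilon)$. The measure $S$ has total mass zero. The lemma follows with $M_\varepsilon=S(\log(1+\cdot))/\mathbb E\zeta$. ∎

*Proof of Theorem 3.* Existence and uniqueness of $\pi_\varepsilon$ follow from Lemma 1(b). Define
$$
\ell(t)=\mathbb E\log|1-t\theta|,\qquad w_\lambda(r)=\ell(\lambda/\rho(r)).
$$
Then $U(\lambda)=\pi_\varepsilon(w_\lambda)$ and $w_\lambda(\infty)=\ell(\lambda)$.

**Step 1: regularity.** On $[0,1/\bar\theta)$, the function $\ell$ is smooth, with $\ell(0)=0$ and $\ell'\le-\mathbb E\theta$. For all $t>0$ we have $\ell(t)=\log t+\chi(1/t)$, where $\chi(s)=\mathbb E\log|s-\theta|$. Integration by parts gives
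$$
\chi'(s)=q(0)\log s-q(\bar\theta)\log|s-\bar\theta|+\int_0^{\bar\theta}q'(\theta)\log|s-\theta|\,d\theta.
$$
Hence $\ell$ is $\frac12$-Hölder on bounded sets, $|\ell(t)|\le C\log(2+t)$, and $\ell(t)\ge\log t-C$. Moreover,
$$
|t\ell'(t)|\le C\big(1+\big|\log|1/t-\bar\theta|\big|\big)\qquad\text{for }t\ge1/2. \tag{11}
$$
Since $1\le1/\rho(r)\le1+r^{-2}$, the functions $w_\lambda$ with $\lambda$ in a fixed bounded set are regular with a common $C_0$.

Put $\Lambda=(1+1/\bar\theta)/2$. The difference quotients
$$
\phi_\lambda=\frac{w_\lambda-w_1}{\lambda-1},\qquad\lambda\in[1/2,\Lambda]\setminus\{1\},
$$
are also regular with a common $C_0$. Indeed, each is an average of functions $\ell'(\lambda'/\rho)/\rho$ with $\lambda'\in[1/2,\Lambda]$. By (11), such a function is bounded apart from a logarithmic singularity where $\rho(r)=\lambda'\bar\theta$. That point lies in a fixed compact subset of $(0,\infty)$, on which $\rho'$ is bounded below. The condition at infinity holds because $\Lambda<1/\bar\theta$.

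**Step 2: the Cauchy average.** For real $\alpha,\beta$, not both zero, Poisson's formula gives
$$
\int\log|\alpha r^2+\beta|\,\pi_0(dr)=2\log\big|\sqrt\alpha+\sqrt\beta\big|,
$$
with principal square roots. Also,
$$
1-\lambda h=\frac{(1-\lambda\theta)r^2+\nu-\lambda\theta}{r^2+\nu}.
$$
Therefore
$$
\Phi(\lambda):=\pi_0(w_\lambda)=\mathbb EJ(\lambda\theta),\qquad J(t)=2\log\frac{|\sqrt{1-t}+\sqrt{\nu-t}|}{1+\varepsilon}.
$$
On $[\nu,1]$, the function $J$ equals its minimum $J_*=\log\frac{1-\varepsilon}{1+\varepsilon}$. On $[0,1]$ we have $J(t)=-2\varepsilon+2\sqrt{(\nu-t)_+}+O(\nu)$. Thus, for $\lambda\le1/\bar\theta$,
$$
\Phi(\lambda)=-2\varepsilon+2\varepsilon\,\mathbb E\sqrt{(1-\lambda\theta/\nu)_+}+O(\nu). \tag{12}
$$
On $[1/2,\Lambda]$, the exact formula
$$
\Phi(\lambda)=J_*+\frac1\lambda\int_0^\nu(J(t)-J_*)\,q(t/\lambda)\,dt
$$
shows that $\Phi$ is Lipschitz with constant $O(\varepsilon^3)$.

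**Step 3: the mass at infinity.** Lemma 2 gives, uniformly for bounded $\lambda$,
$$
U(\lambda)=(1-M_\varepsilon)\Phi(\lambda)+M_\varepsilon\ell(\lambda)+o(\varepsilon). \tag{13}
$$
The function $\log r$ is $\pi_\varepsilon$-integrable, so stationarity in (6) implies $U(1)=U(\nu)$.

Write $\sigma=\mathbb E\sqrt{1-\theta}$. By (12), $\Phi(\nu)-\Phi(1)=2\varepsilon\sigma+O(\nu)$. Also $\ell(\nu)=O(\nu)$. Inserting (13) into $U(1)=U(\nu)$ gives $M_\varepsilon(\ell(1)+O(\varepsilon))=2\varepsilon\sigma+o(\varepsilon)$. Hence
$$
M_\varepsilon=\frac{2\varepsilon\sigma}{\ell(1)}+o(\varepsilon)<0. \tag{14}
$$
It follows that $U(\nu)=-2\varepsilon(1-\sigma)+o(\varepsilon)$, which is claim 1. Moreover, uniformly for $\nu\le\lambda\le1$,
$$
\frac{U(\lambda)-U(\nu)}{2\varepsilon}=\mathbb E\sqrt{(1-\lambda\theta/\nu)_+}+\sigma\frac{\ell(\lambda)}{\ell(1)}-\sigma+o(1). \tag{15}
$$

**Step 4: signs.** We cover $(\nu,\infty)$ by five ranges.

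*Range $\nu<\lambda\le\nu/\bar\theta$.* Since $h\le\bar\theta/\nu$, we have $0\le1-\lambda h<1-\nu h$ almost surely. So $U(\lambda)<U(\nu)$.

*Range $\nu/\bar\theta\le\lambda\le1/2$.* If $\lambda\le\varepsilon$, the first term on the right of (15) is at most $\mathbb E\sqrt{1-\theta/\bar\theta}<\sigma$, and the second is $o(1)$. If $\lambda\ge\varepsilon$, the first is $o(1)$, and the second is at most $\sigma\ell(1/2)/\ell(1)<\sigma$. In both cases (15) is negative for small $\varepsilon$.

*Range $1/2\le\lambda\le\Lambda$, with $\lambda\ne1$.* Apply Lemma 2 to $\phi_\lambda$. Step 2 gives $\pi_0(\phi_\lambda)=O(\varepsilon^3)$, and Step 1 gives $\phi_\lambda(\infty)\le-\mathbb E\theta$. By (14),
$$
\frac{U(\lambda)-U(1)}{\lambda-1}\ge|M_\varepsilon|\,\mathbb E\theta-o(\varepsilon)>0.
$$

*Range $\Lambda\le\lambda\le1/\bar\theta+\tau$.* By monotonicity and continuity of $\ell$, we can fix $\tau>0$ so that $\ell(\lambda)/\ell(1)\ge1+\tau$ on this range. Using $\Phi\ge J_*$ in (13) gives $U(\lambda)\ge U(\nu)+2\varepsilon\sigma\tau-o(\varepsilon)$.

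*Range $\lambda\ge1/\bar\theta+\tau$.* Above a fixed constant, $U(\lambda)\ge\log\lambda-C>0$, because $\rho\le1$. Below that constant we use (13). The event $\lambda\theta\ge1+\tau\bar\theta/2$ has probability bounded below, and on it $J(\lambda\theta)$ exceeds a positive constant. Since $J\ge J_*=-O(\varepsilon)$, we again get $U(\lambda)>0$.

All estimates are uniform in $\lambda$. This proves claims 2 and 3. ∎

### A.2 Stationary Laws in Any Dimension

Fix $\kappa_0>2/\theta_*$ so that, for every $\kappa\ge\kappa_0$, Theorem 3 applies and $R_2(\kappa)\ge c(q)/(2\sqrt\kappa)$.

Let $\lambda_1<\dots<\lambda_m$ be the distinct eigenvalues of $H$. Let $p_i$ be the fraction of $\|u\|^2$ in the $i$-th eigenspace. Recursion (4) induces a chain on the simplex:
$$
p_i^+=\frac{p_i(1-\lambda_ih)^2}{Z},\qquad Z=\sum_ip_i(1-\lambda_ih)^2,\qquad h=\frac{\theta}{\sum_ip_i\lambda_i}.
$$
Jensen's inequality gives $Z\ge(1-\bar\theta)^2$. So the chain is Feller, and the expected logarithmic growth of $\|u\|$,
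$$
\Gamma(p)=\tfrac12\mathbb E\log Z,
$$
is continuous.

Because $\theta$ has a density, the set $\{i:p_i>0\}$ is almost surely preserved. It is therefore constant under any ergodic stationary law. We call the corresponding eigenvalues *active*.

**Lemma 3.** *Let $\Pi$ be an ergodic stationary law, and let $\kappa'$ be the ratio of its extreme active eigenvalues.*

*(a) If $\kappa'<\kappa_0$, then $\Pi(\Gamma)\le-\mathbb E\theta/(2\kappa_0)$.*

*(b) If $\kappa'\ge\kappa_0$, then exactly two eigenvalues are active. In this case $\Pi$ corresponds to $\pi_\varepsilon$ with $\varepsilon^2=1/\kappa'$, and $\Pi(\Gamma)=-R_2(\kappa')$.*

*Proof.* (a) The vector $e=H^{-1/2}u$ satisfies
$$
\|e^+\|^2=\|e\|^2-\theta(2-\theta)\frac{\langle e,He\rangle^2}{\|He\|^2}\le(1-\theta/\kappa')\|e\|^2. \tag{16}
$$
Iterate, take logarithms and expectations, and divide by the number of steps. The norms of $e$ and $u$ are equivalent, so the claim follows.

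(b) Rescale the extreme active eigenvalues to $\nu=1/\kappa'$ and $1$. Suppose that some intermediate eigenvalue is also active. Let $r^2$ be the weight of the eigenvalue $1$, and let $z^2$ be the total intermediate weight, both divided by the weight of $\nu$. We show that, from every such state, $z_k\to0$ with positive probability.

*Approaching the edge $z=0$.* A step $h$ corresponds to a factor $\theta\in(0,\theta_*)$ whenever $0<h\rho<\theta_*$. The step $h=\theta_*/2$ always qualifies. It shrinks $r$ and $z$ geometrically and keeps them positive. Repeat it until $\nu+r^2+z^2<\theta_*/2$.

Since $\rho\le\nu+r^2+z^2$, the step $h=2/(1+\nu)$ now qualifies. It leaves $r$ equal to some value $\hat r>0$. It also shrinks $z$ geometrically, because $|1-\lambda h|<1-\nu h$ for $\nu<\lambda<1$. So it can be repeated indefinitely.

By continuity, for every $t>0$ the chain reaches $\{r\in[\hat r/2,2\hat r],\ z<t\}$ with positive probability.

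*Remaining near the edge.* Run the two-eigenvalue chain (6) from $r_0\in[\hat r/2,2\hat r]$, and call its steps $\hat h_k$. Put
$$
Q_k=\max_\lambda\prod_{s<k}\Big(\frac{1-\lambda\hat h_s}{1-\nu\hat h_s}\Big)^2,
$$
where the maximum is over the active intermediate eigenvalues.

A positive Harris chain obeys the strong law for integrable functions from every starting point (Meyn and Tweedie, 2009, Chapter 17). Apply this to $(r_k,\theta_k)$ and use claim 2 of Theorem 3. It shows that $Q_k$ decays exponentially almost surely.

We can therefore choose $B$ with $\mathbb P(\sum_kQ_k\le B)\ge3/4$. One $B$ works for all $r_0\in[\hat r/2,2\hat r]$. Indeed, the first factor in the product is bounded, and $r_1$ has a uniformly bounded density on a bounded interval, so dominated convergence applies.

Start the full chain from a state with the same $r_0$ and with $z_0<t$. Couple its steps maximally with $\hat h_k$ until they first differ. While they agree, the two chains have the same $r_k$, and $z_k^2\le t^2Q_k$. Their Rayleigh quotients are then at least $\nu$ and differ by at most $z_k^2$. By (7), the conditional probability that step $k$ differs is at most $Ct^2Q_k/\nu$.

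The variable $Q_k$ is determined before step $k$. Hence the probability of a first disagreement at some $k$ with $\sum_{s\le k}Q_s\le B$ is at most $Ct^2B/\nu$. For small $t$ this is at most $1/4$. With probability at least $1/2$, the chains then agree forever and $z_k\to0$.

*Conclusion.* Under $\Pi$, the process is stationary and $z>0$. Thus $\mathbb P(z_k\to0)\le\Pi(z<t)$ for every $t>0$, and the right side tends to zero with $t$. This contradicts what we have just proved.

So only two eigenvalues are active, and $\Pi$ corresponds to $\pi_\varepsilon$ by uniqueness. Finally,
$$
\tfrac12\log Z=\log(1-\nu h)+\tfrac12\log\frac{1+(r^+)^2}{1+r^2}. \tag{17}
$$
Taking stationary expectations gives $\Pi(\Gamma)=U(\nu)$. ∎

### A.3 Proof of Theorem 1

Define
$$
R(\kappa)=\min\Big\{\frac{\mathbb E\theta}{2\kappa_0},\ \inf_{\kappa_0\le\kappa'\le\kappa}R_2(\kappa')\Big\},\qquad\inf\emptyset=\infty.
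$$
The two stated properties of $R$ follow from the choice of $\kappa_0$ and from $\sqrt\kappa R_2(\kappa)\to c(q)$. Write $R=R(\kappa)$. By Lemma 3 and ergodic decomposition, every stationary law satisfies $\Pi(\Gamma)\le-R$.

**A finite horizon for the quadratic model.** We claim that
$$
\limsup_{N\to\infty}\ \sup_p\ \frac1N\sum_{k<N}\mathbb E_p\Gamma(p^k)\le-R.
$$
Take any horizons tending to infinity and any starting points. The time-averaged laws have a weakly convergent subsequence, because the simplex is compact. The limit is stationary, because the chain is Feller. Continuity of $\Gamma$ proves the claim.

Let
$$
\Psi(e,\theta)=e-\theta\frac{\langle e,He\rangle}{\|He\|^2}He,\qquad\hat e^{k+1}=\Psi(\hat e^k,\theta_k).
$$
By equivalence of norms, we can fix $N$ such that
$$
\mathbb E\log\frac{\|\hat e^N\|}{\|\hat e^0\|}\le-(1-\eta/2)NR\qquad\text{for all }\hat e^0\ne0. \tag{18}
$$
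The map $\Psi$ is homogeneous in $e$ and continuous for $e\ne0$. By the identity in (16) and the Cauchy–Schwarz inequality,
$$
(1-\bar\theta)\|e\|\le\|\Psi(e,\theta)\|\le\|e\|. \tag{19}
$$

**Convergence of the actual iterates.** Let $e^k=x^k-x^\star$ for the iterates (2). Assumptions 1 and 3 give $\langle g^k,e^k\rangle\ge\Delta^k\ge0$ and $\|g^k\|^2\le2L\Delta^k$. Expanding the square,
$$
\|e^{k+1}\|^2\le\|e^k\|^2-\frac{2\theta_k(1-\theta_k)}L\Delta^k.
$$
So $\|e^k\|$ is nonincreasing. Since $\mathbb E[\Delta^k\mid x^k]\ge\mu\|e^k\|^2/2$, it tends to zero almost surely.

**Comparison.** Each summand of $\Delta^k$ lies in $[0,L\|e^k\|^2/2]$. Each summand of $g^k$ has norm at most $L\|e^k\|$. Condition on $e^k=e$. By Chebyshev's inequality and Assumption 2,
$$
\frac{2\Delta^k-\langle e,He\rangle}{\|e\|^2}\to0,\qquad\frac{g^k-He}{\|e\|}\to0
$$
in probability as $\|e\|\to0$ and $n\to\infty$, uniformly in the direction of $e$. Hence $(e^{k+1}-\Psi(e,\theta_k))/\|e\|\to0$ in the same sense. By (19) and uniform continuity of $\Psi$ on compact annuli, the comparison extends to $N$ consecutive steps.

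Define
$$
Y_t=\max\Big\{\log\frac{\|e^{(t+1)N}\|}{\|e^{tN}\|},\ N\log(1-\bar\theta)\Big\},
$$
taking the second value if $e^{tN}=0$. These variables are bounded. By (19), the truncation has no effect on the quadratic model.

By (18) and the comparison, there are $\delta_*>0$ and $n_0$ such that
$$
\mathbb E[Y_t\mid x^0,\dots,x^{tN}]\le-(1-\eta)NR
$$
whenever $n\ge n_0$ and $\|e^{tN}\|\le\delta_*$. Almost surely, the last condition holds for all large $t$.

The strong law for bounded martingale differences gives $\limsup_TT^{-1}\sum_{t<T}Y_t\le-(1-\eta)NR$. Since $\|e^k\|$ is monotone, the theorem follows. For deterministic problems the iterates do not depend on $n$, so we may let $\eta\to0$. ∎

### A.4 Proof of Theorem 2

It suffices to study $u^k$. Put $r_i=\sqrt{p_i/p_1}$.

**The ratios stay bounded.** One step multiplies $r_i$ by $|1-\lambda_ih|/(1-\lambda_1h)$, which is at most $\kappa/(1-\bar\theta)$. For $i\ge2$, this factor exceeds one only if $h>2/(\lambda_1+\lambda_i)$.

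In that case $\rho<(\lambda_1+\lambda_i)/2$. This forces $\sum_{s<i}p_s>1/2$, and hence $r_i^2\le\sum_{s<i}r_s^2$. By induction on $i$, every $r_i$ is bounded along the trajectory. Thus $p_1$ stays bounded away from zero.

**The top eigenvalue stays active.** Let
$$
W(p)=\ell(\lambda_m/\rho)-\ell(\lambda_1/\rho)
$$
be the expected logarithm of the multiplier of $r_m$. This function is continuous on the simplex. By Lemma 3, an ergodic law $\Pi$ with $\lambda_1$ active is of one of three types.

1. Its active eigenvalues are $\lambda_1$ and $\lambda_m$. Then $\Pi(W)=0$, by claim 1 of Theorem 3.
2. They are $\lambda_1$ and $\lambda_b$, with $\kappa_0\lambda_1\le\lambda_b<\lambda_m$. Then $\Pi(W)>0$, by claim 3.
3. They are all below $\kappa_0\lambda_1$. Then $\Pi(W)\ge\log(\kappa/\kappa_0)-C>0$, provided $\kappa_1$ is large enough.

Almost surely, every weak limit of the empirical measures of $(p^k)$ is stationary. This follows from the Feller property and the martingale strong law, applied to a countable dense set of continuous functions. Every such limit is carried by $\{p_1>0\}$.

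The increments of $\log r_m$ have bounded conditional variances, since $q$ is bounded. As $r_m$ is bounded above, the martingale strong law gives
$$
\limsup_{k\to\infty}\frac1k\sum_{t<k}W(p^t)\le0.
$$
Hence every limit $\Pi$ has $\Pi(W)\le0$. Its ergodic decomposition therefore gives no weight to types 2 and 3.

So the empirical measures converge to the unique law of type 1. The increments of $\log\|u^k\|$ are bounded and have conditional means $\Gamma(p^k)$. Lemma 3(b) now gives $k^{-1}\log\|u^k\|\to-R_2(\kappa)$ almost surely.

**Two eigenvalues.** We return to the notation of Section A.1. Summing (17) gives
$$
\mathbb E\log\frac{\|u^k\|}{\|u^0\|}=\sum_{t<k}K_\varepsilon^tw_\nu(r_0)+\frac12\mathbb E\log\frac{1+r_k^2}{1+r_0^2}.
$$
We have $|w_\nu|\le-\log(1-\bar\theta)$. By Lemma 1(b), the sum differs from $-kR_2(\kappa)$ by at most $C(1+|\log r_0|)$. The last term obeys the same bound, by Jensen's inequality and $K_\varepsilon^kV\le CV$. This proves (5). ∎
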